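\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bs}{\boldsymbol}
\newcommand{\X}{\bs X}
\newcommand{\y}{\bs y}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\FV}{\mathrm{FV}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf A short proof and a sharp condition\\ for the asymptotic unbiasedness\\ of the functional variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Okuno and Yano that the functional variance is asymptotically unbiased for the generalization gap of overparameterized linear regression with Gaussian covariates.
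The theorem is false in the generality in which it was stated: in an example satisfying all of its hypotheses, the gap tends to $1/2$ and the expected functional variance tends to $7/8$.
We give a short, elementary proof of a corrected bound, valid for every covariance matrix and every coefficient vector.
The proof compares each leverage with the squared norm of its covariate, and each mean residual with a normal variable.
A lower bound shows that our result recovers each of the two original assertions for every family of models on which that assertion is true.
For uncorrelated covariates, it also improves the rate from $n^{-1/2}$ to $n^{-1}$.
\end{abstract}

\noindent{\it Keywords:} Generalization gap, Leverage, Ridge regression, WAIC.

\section{Introduction}

A fitted model usually performs better on its training data than on new data.
The difference, called the \textit{generalization gap}, has to be estimated before a training loss can be read as a measure of predictive accuracy.
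When the parameters outnumber the observations, their count is no longer a useful estimate.

Information criteria supply more flexible estimates.
For the squared loss, the gap is a covariance between outcomes and fitted values \citep{mallows1973,efron2004}.
For Bayesian learning in a fixed dimension, the widely applicable information criterion (WAIC; \citealp{watanabe2010}) estimates it by the functional variance (FV), the sum of the posterior variances of the sample-wise log-likelihoods.
\citet{millar2007} interpreted each summand as a measure of local influence, and \citet{plummer2025} expressed it, for linear models, through a leverage and a residual.
\citet{okuno2023} took FV to the overparameterized regime.
Their main theorem bounds its bias in Bayesian ridge regression with Gaussian covariates, uniformly in the dimension.

However, two issues remain.
First, their proof, the only one that we know, is long.
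It expands multivariate normal moments up to the fourth order, evaluates integrals over the sphere, bounds three traces of Hadamard products through a singular value decomposition, and then removes a conditioning on the norm of the design.
Second, one of its steps is invalid, and the conclusion can fail.
The failure is related to a known phenomenon: the log-prior in this model is of order $n$, and WAIC can be biased under such priors even in a fixed dimension (\citealp{ninomiya2021}; \citealp[Section~S7]{iba2023}).

In this paper, we address both issues. Our contributions are the following:
\begin{itemize}
\item \emph{A short proof:} We bound the bias of FV for every Gaussian design by two moment estimates and Markov's inequality. No lemma of \citet{okuno2023} is assumed.
\item \emph{The exact range of validity:} We disprove the original statement, so it cannot be proved verbatim. For each of its two assertions we find a necessary and sufficient condition, and our bound gives the sufficiency.
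\end{itemize}

Section~\ref{sec:theory} states the corrected theorem and its extension to non-Gaussian designs, Section~\ref{sec:sharp} shows that the correction is necessary, and Section~\ref{sec:conclusion} concludes.
All proofs are in the supplementary material.
The whole proof of the main theorem consists of Supplements~\ref{supp:main} and~\ref{supp:lemma}.

\section{Theoretical results for the bias of the functional variance}
\label{sec:theory}

This section fixes the model, recalls the original claims, and states our upper bounds.
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\bs A\preceq\bs A'$ when $\bs A'-\bs A$ is non-negative definite.

\subsection{Problem setting}
\label{subsec:setting}

We adopt the setting of \citet{okuno2023}, and cite their results as numbered in the arXiv version.
Let $n\le p$ and
\[
\y=\X\bs\beta_0+\bs e,
\]
where the random matrix $\X\in\mathbb{R}^{n\times p}$ has rows $\bs x_1^\top,\ldots,\bs x_n^\top$ and $\bs\beta_0\in\mathbb{R}^p$ is fixed.
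Given $\X$, the entries of $\bs e$ are i.i.d.\ with mean zero and variance $\sigma_0^2\in(0,\infty)$. They need not be Gaussian.

Let $f(\cdot\mid\bs x_i,\bs\beta)$ be the density of $N(\bs x_i^\top\bs\beta,\sigma_0^2)$.
For $\alpha>0$, this working likelihood and the prior $N_p(\bs 0,\sigma_0^2(n\alpha)^{-1}\bs I_p)$ give the quasi-posterior
\begin{equation}
\bs\beta\sim N_p\big((\X^\top\X+n\alpha\bs I_p)^{-1}\X^\top\y,\ \sigma_0^2(\X^\top\X+n\alpha\bs I_p)^{-1}\big).
\label{eq:posterior}
\end{equation}
Its mean and variance operators are $\E_{\bs\beta}$ and $\V_{\bs\beta}$.
Let $\y^*$ be an independent copy of $\y$ given $\X$, and let $\E_{\y}$ and $\E_{\y,\y^*}$ denote expectations given $\X$.
The Gibbs generalization gap and FV are
\[
\Delta:=\frac{1}{2\sigma_0^2}\E_{\y,\y^*}\E_{\bs\beta}\big[\|\y^*-\X\bs\beta\|_2^2-\|\y-\X\bs\beta\|_2^2\big],
\qquad
\FV:=\sum_{i=1}^n\V_{\bs\beta}[\log f(y_i\mid\bs x_i,\bs\beta)].
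\]
We study the bias
\[
B:=\E_{\y}[\FV]-\Delta,
\]
which is a function of $\X$.

Except in Theorem~\ref{theo:general}, the $\bs x_i$ are i.i.d.\ from $N_p(\bs 0,\bs\Sigma)$, where $\bs\Sigma\ne\bs 0$ may be singular. Put
\[
\xi:=\tr\{\bs\Sigma\},\qquad b:=p^{1/2}\|\bs\beta_0\|_\infty .
\]
In limits as $n\to\infty$, we keep $\alpha$ and $\sigma_0$ fixed and let $p$, $\bs\Sigma$ and $\bs\beta_0$ depend on $n$.

Theorem~1 of \citet{okuno2023} makes two assertions. The first is that, with an absolute constant $C$,
\begin{equation}
\Prob(|B|>\varepsilon)\le C\left(\frac{\xi^2}{\alpha^2}\frac{1}{n\varepsilon}+\frac{\xi^4}{\alpha^4}\frac{1}{n\varepsilon}+\frac{\xi^4b^4}{\alpha^2\sigma_0^4}\frac{1}{n\varepsilon^2}+\frac1n\right)
\quad\text{for all }\varepsilon,\alpha>0.
\tag{A1}\label{A1}
\end{equation}
The second is that the conditions (C1) $\sup\xi<\infty$ and (C2) $\sup b<\infty$ imply, with some constant $C'$,
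\begin{equation}
\Prob(|B|\le C'a_n/\sqrt n)\to1\quad\text{however slowly }a_n\uparrow\infty.
\tag{A2}\label{A2}
\end{equation}

\subsection{A corrected theorem on asymptotic unbiasedness}

What these assertions omit is the variance of the signal $\bs x_i^\top\bs\beta_0$. We denote it and its normalized version by
\[
\tau:=\bs\beta_0^\top\bs\Sigma\bs\beta_0,\qquad \rho:=\frac{\sqrt n\,\tau}{\xi b^2},
\]
with $\rho:=0$ if $\bs\beta_0=\bs0$.
Since $\tau\le\xi\|\bs\beta_0\|_2^2\le\xi b^2$, we always have $\rho^2\le n$.
Our main theorem follows; see Supplement~\ref{supp:main} for the proof.

\begin{theorem}
\label{theo:main}
For all $\bs\Sigma$ and $\bs\beta_0$, and all $\varepsilon,\alpha>0$,
\begin{equation}
\Prob(|B|>\varepsilon)\le\frac92\,\frac{\xi^2}{\alpha^2}\frac{1}{n\varepsilon}+105\,\frac{\xi^2\tau^2}{\alpha^2\sigma_0^4}\frac{1}{\varepsilon^2}.
\label{eq:main}
\end{equation}
In particular, \eqref{A1} holds with $C=\max\{9/2,\,105\rho^2\}$.
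Under (C1), \eqref{A2} holds with $C'=1$ whenever $\xi\tau=O(n^{-1/2})$.
\end{theorem}

Theorem~\ref{theo:main} restores both original assertions once we add the condition
\[
\text{(C3)}\qquad\sup\rho<\infty,
\]
since (C1)--(C3) give $\xi\tau=\rho\xi^2b^2/\sqrt n=O(n^{-1/2})$.
The second and fourth terms of \eqref{A1} turn out to be unnecessary.

Condition (C3) holds with $\rho\le1$ in the following situations.
\begin{itemize}
\item \emph{Uncorrelated covariates.} If $\bs\Sigma$ is diagonal, then $\tau\le\xi b^2/p\le\xi b^2/n$. Under (C1) and (C2), the bound \eqref{eq:main} then gives the faster rate $\Prob(|B|\le a_n/n)\to1$.
\item \emph{Large effective rank.} If $\lambda_{\max}(\bs\Sigma)\le\xi/\sqrt n$, then $\tau\le\xi b^2/\sqrt n$.
\item \emph{Most sign patterns.} Fix any $\bs\Sigma$ and the absolute values of the entries of $\bs\beta_0$. The average of $\tau$ over the $2^p$ choices of signs is at most $\xi b^2/p$. Hence $\rho\le1$ for all but a fraction at most $\sqrt n/p$ of them.
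\end{itemize}

The proof rests on a decomposition of $B$ into two non-negative parts. Define
\[
\bs K:=\frac{\X\X^\top}{n\alpha},\qquad
\bs H:=\X(\X^\top\X+n\alpha\bs I_p)^{-1}\X^\top=\bs K(\bs I_n+\bs K)^{-1}.
\]
Let $h_i:=H_{ii}$ be the leverages, $\bs\mu:=\X\bs\beta_0$ the signal, and $\bs m:=(\bs I_n-\bs H)\bs\mu$ the mean residual.
As $\bs0\preceq\bs H\preceq\bs K$ and $\bs H\preceq\bs I_n$, we have
\begin{equation}
0\le h_i\le k_i:=K_{ii}=\frac{\|\bs x_i\|_2^2}{n\alpha},\qquad\|\bs m\|_2\le\|\bs\mu\|_2.
\label{eq:compare}
\end{equation}

\begin{lemma}
\label{lem:bias}
For every $\X$, we have $\Delta=\sum_ih_i$ and $B=S-R$, where
\[
S:=\frac{1}{\sigma_0^2}\sum_{i=1}^nh_im_i^2,\qquad 0\le R\le\frac32\sum_{i=1}^nh_i^2 .
\]
\end{lemma}

The identity behind Lemma~\ref{lem:bias} is Lemma~2 of \citet{okuno2023}.
Supplement~\ref{supp:lemma} derives it afresh in a few lines, by way of the classical covariance argument \citep{efron2004} and the leverage--residual formula in \citet[Section~3.2]{plummer2025}.

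The first inequality in \eqref{eq:compare} controls $R$.
To control $S$, we use the invariance of a Gaussian design under rotations of $\mathbb{R}^n$.
This is a standard tool (see, e.g., \citealp{lee2023}), and \citet{okuno2023} applied it to the singular vectors.
We apply it to $\bs m$ itself.
It turns the second inequality in \eqref{eq:compare} into a comparison of the moments of $m_i$ with those of $\mu_i\sim N(0,\tau)$, with no integral to evaluate.

\begin{remark}[Non-Gaussian designs]
Theorem~3 of \citet{okuno2023} extends \eqref{A1} to designs whose left-singular vectors have bounded densities.
It also needs a correction (Remark~\ref{rem:invalid}).
The following version, in which the densities are conditional on $\eta$, is proved in Supplement~\ref{supp:general}. It is not used for Theorem~\ref{theo:main}.

\begin{theorem}
\label{theo:general}
Let $\X$ be any random $n\times p$ matrix, with orthonormal left-singular vectors $\bs u_1,\ldots,\bs u_n$, and let $\eta:=n^{-1}\tr\{\X^\top\X\}$.
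Suppose that, given $\eta$, each $\bs u_j$ has density at most $\psi$ with respect to the uniform probability on the unit sphere.
Then, for all $\varepsilon,\alpha>0$,
\[
\Prob(|B|>\varepsilon\mid\eta)\le
21\,\frac{\psi\eta^2}{\alpha^2}\frac{1}{n\varepsilon}
+14\,\frac{\psi\eta^4b^4}{\alpha^2\sigma_0^4}\frac{1}{n\varepsilon^2}
+\Prob\big(\|\bs\mu\|_2^2>\eta b^2\mid\eta\big).
\]
\end{theorem}

The last term is the one missing from the original bound.
\end{remark}

\section{Necessity of the correction}
\label{sec:sharp}

We give a counterexample to the original theorem in Section~\ref{subsec:counter}, and determine when its assertions hold in Section~\ref{subsec:range}.
The proofs are in Supplement~\ref{supp:sharp}.

\subsection{A counterexample}
\label{subsec:counter}

Conditions (C1) and (C2) allow a one-parameter regression to be embedded in $\mathbb{R}^p$.
Its ridge shrinkage does not vanish, so the residuals retain part of the signal and inflate FV.

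\begin{prop}
\label{prop:counter}
For any $p\ge n$, let $\bs\beta_0=p^{-1/2}(1,\ldots,1)^\top$ and $\bs\Sigma=\bs\beta_0\bs\beta_0^\top$.
Then $\xi=b=1$ and, in probability,
\[
\Delta\to\frac{1}{1+\alpha},\qquad B\to\frac{3\alpha^2}{\sigma_0^2(1+\alpha)^3}>0 .
\]
\end{prop}

For $\alpha=\sigma_0=1$, we get $\Delta\to1/2$ and $\E_{\y}[\FV]\to7/8$.
Either of \eqref{A1} and \eqref{A2} would force $B\to0$ in this example, so both are false as originally asserted.

\subsection{The exact range of validity}
\label{subsec:range}

The next theorem is the converse of Theorem~\ref{theo:main}.

\begin{theorem}
\label{theo:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] If a model $(n,p,\bs\Sigma,\bs\beta_0,\sigma_0)$ satisfies \eqref{A1} with a constant $C>0$, then $\rho^2\le525+17C$.
Hence \eqref{A1} holds on a family of models with a common constant if and only if the family satisfies (C3).
\item[(ii)] Assume (C1). Then \eqref{A2} holds if and only if $\xi\tau=O(n^{-1/2})$.
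Moreover, $B\to0$ in probability if and only if $\xi\tau\to0$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{theo:main} covers every family of models on which either original assertion is true.

\begin{remark}[The invalid step]
\label{rem:invalid}
Let the columns of $\bs V\in\mathbb{R}^{p\times n}$ be the right-singular vectors of $\X$.
The third step of the proof of Theorem~3 in \citet{okuno2023} uses $\|\bs V^\top\bs\beta_0\|_\infty\le\|\bs\beta_0\|_\infty$.
This would give $\|\bs\mu\|_2^2\le n\eta b^2/p\le\eta b^2$ and remove the last term in our Theorem~\ref{theo:general}.
In Proposition~\ref{prop:counter}, however, its two sides are $1$ and $p^{-1/2}$.

The last term cannot be dropped, even for nonsingular $\bs\Sigma$.
Keep the same $\bs\beta_0$ and take $\bs\Sigma=(\bs\beta_0\bs\beta_0^\top+p^{-1}\bs I_p)/2$.
Then $\E[\eta]=\xi=b=1$, and rotation invariance gives $\psi=1$ when the singular vectors carry random signs.
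Without the last term, Theorem~\ref{theo:general} would imply $B\to0$ in probability.
This contradicts Theorem~\ref{theo:sharp}(ii), because $\tau\ge1/2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We bounded the bias of FV in overparameterized Gaussian regression using two elementary comparisons and rotation invariance.
The bound corrects the theorem of \citet{okuno2023} and recovers it wherever it is true.
For a fixed ridge penalty and a bounded trace, FV is asymptotically unbiased exactly when $\tr\{\bs\Sigma\}\,\bs\beta_0^\top\bs\Sigma\bs\beta_0\to0$.

\clearpage
\appendix
\noindent{\Large\bf Supplementary material}

\section{Proofs of the upper bounds}

Both proofs start from Lemma~\ref{lem:bias}, which is established in Supplement~\ref{supp:lemma}.

\subsection{Proof of Theorem~\ref{theo:main}}
\label{supp:main}

A standard normal variable has fourth moment $3$ and eighth moment $105$.
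Minkowski's inequality, applied to $\|\bs x_i\|_2^2=\sum_jx_{ij}^2$ in $L^2$ and in $L^4$, therefore gives
\begin{equation}
\E\|\bs x_i\|_2^4\le3\xi^2,\qquad\E\|\bs x_i\|_2^8\le105\xi^4.
\label{eq:xmoments}
\end{equation}

For any orthogonal $\bs O\in\mathbb{R}^{n\times n}$, the centered Gaussian matrices $\bs O\X$ and $\X$ have the same covariances and hence the same law.
Replacing $\X$ by $\bs O\X$ changes $(\bs H,\bs\mu,\bs m)$ into $(\bs O\bs H\bs O^\top,\bs O\bs\mu,\bs O\bs m)$.
So the laws of $\bs\mu$ and $\bs m$ are rotation invariant.
A rotation-invariant vector $\bs w$ is distributed as its length times an independent uniform direction, so $\E[w_i^8]=c_n\E\|\bs w\|_2^8$ with $c_n$ depending only on $n$.
By \eqref{eq:compare},
\[
\E[m_i^8]=c_n\E\|\bs m\|_2^8\le c_n\E\|\bs\mu\|_2^8=\E[\mu_i^8]=105\tau^4 .
\]

Lemma~\ref{lem:bias}, the bound $h_i\le\|\bs x_i\|_2^2/(n\alpha)$ and the Cauchy--Schwarz inequality now give
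\[
\E[R]\le\frac32\sum_{i=1}^n\frac{\E\|\bs x_i\|_2^4}{(n\alpha)^2}\le\frac{9\xi^2}{2n\alpha^2},
\qquad
\E[S^2]\le\frac{n}{\sigma_0^4}\sum_{i=1}^n\frac{\E[\|\bs x_i\|_2^4\,m_i^4]}{(n\alpha)^2}\le\frac{105\xi^2\tau^2}{\alpha^2\sigma_0^4}.
\]
As $|B|\le\max\{R,S\}$, Markov's inequality yields $\Prob(|B|>\varepsilon)\le\E[R]/\varepsilon+\E[S^2]/\varepsilon^2$, which proves \eqref{eq:main}.
For \eqref{A1}, substitute $\tau^2=\rho^2\xi^2b^4/n$. For \eqref{A2}, take $\varepsilon=a_n/\sqrt n$.
\qed

\subsection{Proof of Theorem~\ref{theo:general}}
\label{supp:general}

Let $W:=\sum_ik_i^2$.
By Lemma~\ref{lem:bias} and \eqref{eq:compare}, we have $R\le3W/2$ and $S^2\le W\|\bs\mu\|_2^4/\sigma_0^4$.
On the event $\|\bs\mu\|_2^2\le\eta b^2$, the latter bound is at most $W\eta^2b^4/\sigma_0^4$.
By Markov's inequality, it suffices to show that
\begin{equation}
\E[W\mid\eta]\le\frac{14\psi\eta^2}{n\alpha^2}.
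\label{eq:W}
\end{equation}

Write $\bs K=\sum_j\lambda_j\bs u_j\bs u_j^\top$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=\eta/\alpha$, and put $F(\bs v):=\sum_iv_i^4$.
The Cauchy--Schwarz inequality applied to $k_i=\sum_j\lambda_j(\bs u_j)_i^2$ gives
\[
W\le\frac{\eta}{\alpha}\sum_j\lambda_jF(\bs u_j)\le\frac{\eta^2}{\alpha^2}\max_jF(\bs u_j).
\]
Let $\bs v$ be uniform on the unit sphere, and let $D:=n(n+2)(n+4)(n+6)$.
Splitting a standard normal vector into its length and its direction gives
\[
\E[v_i^4]=\frac{3}{n(n+2)},\qquad\E[v_i^8]=\frac{105}{D},\qquad
\E[v_i^4v_l^4]=\frac9D\le\E[v_i^4]\,\E[v_l^4]\quad(i\ne l).
\]
Hence $F(\bs v)$ has mean $\bar F\le3/n$ and variance at most $105/n^3$.
By the density assumption, and since $\psi\ge1$,
\[
\E\Big[\max_jF(\bs u_j)\Bigm|\eta\Big]
\le\bar F+\Big(\sum_j\E\big[(F(\bs u_j)-\bar F)^2\mid\eta\big]\Big)^{1/2}
\le\frac{3+\sqrt{105\psi}}{n}\le\frac{14\psi}{n}.
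\]
This proves \eqref{eq:W}.
\qed

\section{Proof of Lemma~\ref{lem:bias}}
\label{supp:lemma}

Under \eqref{eq:posterior}, $\X\bs\beta\sim N_n(\bs H\y,\sigma_0^2\bs H)$.
When the squares in the definition of $\Delta$ are expanded, only the cross terms survive:
\[
\Delta=\sigma_0^{-2}\,\E_{\y,\y^*}[(\y-\y^*)^\top\bs H\y]=\tr\{\bs H\}=\sum_ih_i .
\]

Let $\bs r:=(\bs I_n-\bs H)\y$, so that $y_i-\bs x_i^\top\bs\beta\sim N(r_i,\sigma_0^2h_i)$ under \eqref{eq:posterior}.
The square of an $N(a,s^2)$ variable has variance $4a^2s^2+2s^4$. Hence
\[
\FV=\sum_i\Big(\frac{h_ir_i^2}{\sigma_0^2}+\frac{h_i^2}{2}\Big).
\]
Since $\bs r=\bs m+(\bs I_n-\bs H)\bs e$, we have $\E_{\y}[r_i^2]=m_i^2+\sigma_0^2\{1-2h_i+(\bs H^2)_{ii}\}$.
Thus $B=S-R$ with
\[
R=\sum_ih_i\Big\{\frac32h_i-(\bs H^2)_{ii}\Big\}.
\]
The bounds on $R$ follow from $\bs0\preceq\bs H^2\preceq\bs H$.
\qed

\section{Proofs of the lower bounds}
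\label{supp:sharp}

We first compute the counterexample. We then prove a lower bound for every Gaussian design and deduce Theorem~\ref{theo:sharp} from it.

\subsection{Proof of Proposition~\ref{prop:counter}}

Here $\|\bs\beta_0\|_2=1$ and $\X=\bs z\bs\beta_0^\top$ with $\bs z\sim N_n(\bs0,\bs I_n)$. Therefore
\[
\bs\mu=\bs z,\qquad\bs H=\frac{\bs z\bs z^\top}{n\alpha+\|\bs z\|_2^2},\qquad\bs m=\frac{n\alpha\,\bs z}{n\alpha+\|\bs z\|_2^2}.
\]
Lemma~\ref{lem:bias} gives
\[
\Delta=\frac{n^{-1}\|\bs z\|_2^2}{\alpha+n^{-1}\|\bs z\|_2^2},\qquad
S=\frac{\alpha^2\,n^{-1}\sum_iz_i^4}{\sigma_0^2(\alpha+n^{-1}\|\bs z\|_2^2)^3},\qquad
0\le R\le\frac{3\sum_iz_i^4}{2n^2\alpha^2}.
\]
The limits follow because $n^{-1}\|\bs z\|_2^2\to1$ and $n^{-1}\sum_iz_i^4\to3$ in probability.
\qed

\subsection{A supporting lemma}

\begin{lemma}
\label{lem:lower}
For every $\alpha>0$, with probability at least $1-525/n$,
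\[
B\ge\frac{\xi\tau}{2\alpha\sigma_0^2(1+2\xi/\alpha)^3}-\frac{6\xi^2}{n\alpha^2}.
\]
\end{lemma}

\begin{proof}
Put $L:=(n\sum_ik_i^2)^{1/2}$, and define the seminorm $\|\bs w\|_*:=(\sum_ik_iw_i^2)^{1/2}$.
Since $\lambda_{\max}(\bs K)\le\tr\{\bs K\}\le L$, we have $\bs K/(1+L)\preceq\bs H$, and so $h_i\ge k_i/(1+L)$.
Since $K_{ij}^2\le k_ik_j$,
\[
\|\bs K\bs m\|_*^2\le\sum_ik_i\cdot n\sum_jK_{ij}^2m_j^2\le L^2\|\bs m\|_*^2 .
\]
As $\bs\mu=\bs m+\bs K\bs m$, it follows that $\|\bs\mu\|_*\le(1+L)\|\bs m\|_*$.
Lemma~\ref{lem:bias} then gives
\begin{equation}
B\ge\frac{\|\bs\mu\|_*^2}{\sigma_0^2(1+L)^3}-\frac{3L^2}{2n}.
\label{eq:detlower}
\end{equation}

Both $\alpha^2L^2=n^{-1}\sum_i\|\bs x_i\|_2^4$ and $\alpha\|\bs\mu\|_*^2=n^{-1}\sum_i\|\bs x_i\|_2^2\mu_i^2$ are averages of i.i.d.\ terms.
By \eqref{eq:xmoments}, the terms of the first have mean at most $3\xi^2$ and variance at most $105\xi^4$.
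The terms of the second have mean $\xi\tau+2\|\bs\Sigma\bs\beta_0\|_2^2\ge\xi\tau$, by the formula for Gaussian fourth moments.
Their variance is at most $105\xi^2\tau^2$, by \eqref{eq:xmoments} and the Cauchy--Schwarz inequality.
Chebyshev's inequality gives
\[
\Prob\Big(L>\frac{2\xi}{\alpha}\Big)\le\frac{105}{n},\qquad
\Prob\Big(\|\bs\mu\|_*^2<\frac{\xi\tau}{2\alpha}\Big)\le\frac{420}{n},
\]
where the second event is empty if $\tau=0$.
Outside these two events, \eqref{eq:detlower} implies the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:sharp}}

Every ``if'' statement follows from \eqref{eq:main}, so only the converses remain.

\textbf{Part (i).}
We may assume $\tau>0$. Take $\varepsilon=\xi\tau/(4\alpha\sigma_0^2)$ and let $\alpha\to\infty$ with the model fixed.
For large $\alpha$, the lower bound in Lemma~\ref{lem:lower} exceeds $\varepsilon$, so the left side of \eqref{A1} is at least $1-525/n$.
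On the right side, the first two terms tend to zero and the third equals $16/\rho^2$.
Since $\rho^2\le n$,
\[
1\le\frac{525+C}{n}+\frac{16C}{\rho^2}\le\frac{525+17C}{\rho^2}.
\]

\textbf{Part (ii).}
Under (C1), Lemma~\ref{lem:lower} provides constants $c,c'>0$ such that
\[
\Prob(B\ge c\,\xi\tau-c'/n)\to1 .
\]
Thus $B\to0$ in probability forces $\xi\tau\to0$.
Finally, suppose that $d_n:=\sqrt n\,\xi\tau$ is unbounded, and put $a_n:=\max_{l\le n}d_l^{1/2}$, so that $a_n\uparrow\infty$.
There are infinitely many $n$ with $d_n=a_n^2$.
Along them, $\sqrt nB\ge c\,a_n^2-c'/\sqrt n$ with probability tending to one.
Hence \eqref{A2} fails for every $C'$.
\qed

\end{document}
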